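# Minimum-Energy Multicast with Heterogeneous Transmitters in the Plane: A Nearly Logarithmic Bound on the Integrality Gap and a Rounding Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multi-commodity flow model of Yuan, Bauer and Haugland is used to bound the minimum energy of a wireless multicast from below. The model accepts arbitrary link powers, but in that generality its integrality gap grows polynomially with the number $k$ of destinations. We prove that the gap is $O(\log k\,(\log\log k)^2)$ whenever the nodes lie in the plane and the power of each node is a nondecreasing function of distance. The function may differ arbitrarily from node to node. The proof gives a randomized polynomial-time algorithm with the same ratio, where the best ratio we know of was $O(k^\varepsilon)$. The guarantee extends to the maximum lifetime of a multicast session in such networks. It also lowers the $O(\log^2k)$ bound on the integrality gap of directed Steiner tree in planar digraphs. In planar digraphs it remains valid when polynomially bounded integer deadlines must be met exactly. With node-dependent power functions in three dimensions, the gap can be $\Omega(\sqrt k)$.

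*Key words:* Approximation algorithm, Directed Steiner tree, Integer programming, Integrality gap, Minimum energy, Multicast, Wireless networks

## 1 Introduction

This paper concerns the energy needed to deliver a message from a source to $k$ destinations in a wireless network. Any node may act as a relay, and one transmission is heard by every node within its range [20]. The minimum-energy multicast problem (MEMP) asks for transmission powers of least sum that allow the message to reach all destinations.

Yuan et al. [21] formulated MEMP as an integer program, MEMP-IP, with one flow commodity per destination. They used its continuous relaxation to evaluate heuristics. On the random networks that they could solve exactly, the relaxation was on average within a few percent of the optimum. We ask what can be guaranteed about this bound, and which properties of a wireless network the guarantee needs.

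Good guarantees are known for identical transmitters. If power is proportional to distance raised to a common exponent $\alpha\ge2$, MEMP in the plane has a constant-factor approximation [19]. Goel and Khanna [12] bounded the gap of the relaxation in this case by a constant, in the language of network coding. For arbitrary symmetric powers there is a logarithmic approximation [4].

Symmetry is lost when nodes differ in efficiency, in maximum range, or in their available power levels. It is also lost for identical nodes if the goal is to maximize lifetime, because the energy of each node then has its own price [3]. Asymmetric MEMP is handled by a reduction to the directed Steiner tree problem (DST) [4,16]. This gives the ratio $O(k^\varepsilon)$ in polynomial time for fixed $\varepsilon>0$ [5], and the flow relaxation of DST can have gap $\Omega(\sqrt k)$ [22]. We know of no better polynomial-time ratio for heterogeneous multicast in the plane.

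The closest earlier results concern planar digraphs. There Friggstad and Mousavi [10] approximated DST within $O(\log k)$, without relating the solution to the flow relaxation. Chekuri et al. [7] bounded the gap of that relaxation by $O(\log^2k)$. Demaine et al. [8] had shown that flows which do not cross can be rounded at constant loss. These results do not apply to wireless networks, whose links cross freely.

Our contributions are as follows.

- For nodes in the plane, each with its own nondecreasing power function, the gap of MEMP-IP is $O(\log k\,(\log\log k)^2)$. A randomized polynomial-time algorithm attains this ratio (Corollary 3). The maximum lifetime of a multicast session can be approximated equally well (Corollary 7).
- The flow relaxation of DST in planar digraphs obeys the same bound (Corollary 8). This improves on [7] by almost a logarithmic factor.
- The same ratio is attainable in planar digraphs with integer arc delays and polynomially bounded deadlines, with no deadline exceeded (Corollary 9). The earlier polylogarithmic guarantees that we know of allow the deadlines to be exceeded [6,14,15].
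- The restriction to the plane is necessary. Three-dimensional networks with node-dependent power functions contain all of DST (Proposition 10).

The positive results all follow from one rounding theorem. Its only geometric hypothesis is that, whenever two routes cross, at least one of them can pass the message to the other.

Section 2 introduces the notation. Section 3 recalls MEMP-IP and states the rounding theorem. Section 4 proves the inequality on which the theorem rests, and Section 5 gives the algorithm. Further consequences are derived in Section 6, and Section 7 concludes. Three proofs are placed in appendices.

## 2 Preliminaries

Let $V$ be the set of nodes, $s\in V$ the source, and $D\subseteq V\setminus\{s\}$ the set of destinations, with $k=|D|\ge1$. Node $i$ needs power $p_{ij}\ge0$ to reach node $j$. The value $\infty$ is allowed, and $A$ denotes the set of links of finite power. Finite input numbers are rational, and all instances are assumed feasible.

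An instance is a *plane instance* if the nodes are points of $\mathbb R^2$ and their distances $d_{ij}$ satisfy

$$d_{ij}\le d_{il}\ \Longrightarrow\ p_{ij}\le p_{il}\qquad\text{for all } i \text{ and all } j,l\neq i .$$

Nothing is assumed about how the powers of different nodes compare. Throughout,

$$h=\lceil\log_2k\rceil+2,\qquad \gamma=\lceil\log_2h\rceil+2,$$

so that $h\gamma^2=O(\log k\,(\log\log k)^2)$ as $k$ grows.

It is convenient to work with a more general object. A *transmission system* consists of $V$, $s$, $D$ and a finite set $E$ of *transmissions*. Each $e\in E$ has a tail node, a set of nodes that it *covers*, and a cost $c_e\ge0$.

A *path* is a sequence $v_0,e_1,v_1,\dots,e_m,v_m$ with distinct transmissions, in which $e_i$ has tail $v_{i-1}$ and covers $v_i$. A *route* is a path that starts at $s$. A set $F\subseteq E$ *reaches* a node if some route to that node uses only transmissions of $F$. The set $F$ is *feasible* if it reaches every destination.

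A *fractional solution* consists of capacities $z_e\in[0,1]$ and an explicit list of routes $\pi$ to destinations, with flows $x_\pi>0$. For each $d\in D$, the routes to $d$ must carry total flow one, and those among them that use $e$ must carry flow at most $z_e$. The cost of the solution is $\sum_ec_ez_e$.

A *stub* of a route is a final part $e_i,v_i,\dots,e_m,v_m$. Its nodes are $v_i,\dots,v_m$; the tail $v_{i-1}$ is not counted. A *drawing* assigns a point of the plane to every node and transmission. It joins each transmission by curves to its tail and to the nodes it covers. Points may coincide, and curves may cross or be constant. The *curve of a stub* runs from $e_i$ to $v_m$ along these curves.

A system has the **crossing property** if it has a drawing in which, whenever the curves of two stubs meet, a transmission of one stub covers a node of the other.

We use one fact from topology, a form of the Hanani–Tutte theorem [18]: *if a graph can be mapped continuously into the plane so that any two edges without a common end vertex have disjoint images, then the graph is planar.*

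## 3 The Integer Programming Model and Its Continuous Relaxation

### 3.1 The model

In MEMP-IP [21], $z_{ij}$ indicates that node $i$ uses power $p_{ij}$, and $x^d_{ij}$ is the flow to destination $d$ on link $(i,j)$. The model minimizes $\sum_{(i,j)\in A}p_{ij}z_{ij}$ over binary $z$, subject to

$$x^d\ \text{is a nonnegative unit flow from } s \text{ to } d\qquad\forall d\in D,\tag{1}$$

$$\sum_{j}z_{ij}\le1\qquad\forall i\in V,\tag{2}$$

$$\sum_{l:\,p_{il}\ge p_{ij}}x^d_{il}\ \le\sum_{l:\,p_{il}\ge p_{ij}}z_{il}\qquad\forall (i,j)\in A,\ \forall d\in D.\tag{3}$$

Let $P_{LP}$ be the optimum when $z$ is only required to be nonnegative.

We associate a transmission system with the instance. Link $(i,j)$ becomes a transmission with tail $i$ and cost $p_{ij}$. It covers $i$ and every node $l$ with $p_{il}\le p_{ij}$. A feasible set $F$ gives a solution of MEMP of no greater cost, in which each node uses the highest power of its transmissions in $F$.

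**Proposition 1.** A fractional solution of cost $P_{LP}$ for this system can be computed in polynomial time. For a plane instance, the system has the crossing property.

**Proof.** Solve the relaxation, and fix $d$ and $i$. Go through the links $(i,l)$ in order of decreasing power, and assign the flow $x^d_{il}$ to unused capacity of transmissions $(i,j)$ with $p_{ij}\ge p_{il}$. By (3), enough capacity is always available. The result is a unit flow from $s$ to $d$ that alternates between nodes and transmissions. Decompose it into polynomially many simple paths and discard the cycles.

For the drawing, place each transmission at its tail and use straight segments. If two stubs meet, then a segment $[i,v]$ of one meets a segment $[i',v']$ of the other. Here $i,i'$ are tails and $v,v'$ are nodes of the stubs. The triangle inequality at the common point gives

$$d_{iv'}+d_{i'v}\le d_{iv}+d_{i'v'}.$$

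Hence $d_{iv'}\le d_{iv}$ or $d_{i'v}\le d_{i'v'}$. In the first case the transmission from $i$ covers $v'$. In the second the transmission from $i'$ covers $v$. □

### 3.2 The strength of the relaxation

**Theorem 2.** Given a transmission system with the crossing property and a fractional solution, a randomized polynomial-time algorithm finds a feasible set of expected cost $O(h\gamma^2)\sum_ec_ez_e$. The implied constant is absolute, and the algorithm does not need the drawing.

The proof occupies Sections 4 and 5. Together with Proposition 1, the theorem gives our main result on MEMP.

**Corollary 3.** Every plane instance of MEMP has a solution of total power $O(h\gamma^2)P_{LP}$. Such a solution can be found in expected polynomial time.

**Proof.** Repeat the algorithm until the cost is at most twice the bound on its expectation. Each attempt succeeds with probability at least $1/2$. □

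**Remark 1.** The algorithms of [7,10] buy a few paths that separate a planar digraph. Any flow that crosses a bought path shares a node with it and can be restarted there, so the two sides become independent. In a wireless network, a long transmission can pass over a bought path without receiving anything from it. The crossing property does not say which of two routes helps the other. Our proof therefore uses no separators. □

## 4 A Crossing Inequality for Flows

In this section all costs are positive integers. We divide transmission $e$ into *units* $(e,1),\dots,(e,c_e)$. A route passes through the units of $e_i$ in this order and then arrives at $v_i$. A unit $u$ of $e$ has weight $z_u=z_e$, and $z(Y)$ denotes the weight of a set $Y$ of units. The weight of all units is thus the cost of the fractional solution.

Let $Y$ be a set of units, $\delta$ a positive integer, and $\mathcal C$ a set of routes of the fractional solution. Suppose that on each $\pi\in\mathcal C$ we have chosen $\delta$ consecutive units that belong to $Y$. These are the *marks* of $\pi$. Let $\sigma(\pi)$ be the stub that starts with the transmission of the first mark. We say that $\pi'\in\mathcal C$ *hits* $\pi$ if a transmission of $\sigma(\pi')$ covers a node of $\sigma(\pi)$. Let $H(\pi)$ be the set of routes that hit $\pi$.

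If many destinations draw their flow through a set $Y$ of small weight, their routes must meet often. The next proposition turns this into a small fractional set of stubs that hits most of the flow of every destination.

**Proposition 4.** Assume the crossing property, and let $a\in(0,1]$ be rational. In polynomial time one can compute weights $\nu_a\ge0$ on $\mathcal C$ with the following properties.

(i) $\nu_a(\mathcal C)\le144\,z(Y)/(a\delta)$.

(ii) For each $d\in D$, the routes $\pi\in\mathcal C$ to $d$ with $\nu_a(H(\pi))<1$ carry flow less than $a$.

**Proof.** A *portion* is a vector $\xi$ supported on the routes of $\mathcal C$ to a single destination, with $0\le\xi_\pi\le x_\pi$ and $\sum_\pi\xi_\pi=a$. If there is no portion, take $\nu_a=0$. Otherwise put $M=z(Y)/(a\delta)$. Every portion satisfies

$$\sum_{\pi:\ u\text{ is a mark of }\pi}\xi_\pi\le z_u\qquad\forall u\in Y.\tag{4}$$

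Summing over $u$ shows that $M\ge1$.

Fix any probability distribution on finitely many portions. Draw a portion $\xi$ from it, and then a route $\pi$ with probability $\xi_\pi/a$. Let $\mu$ be the resulting distribution on $\mathcal C$. Let $q$ be the probability that the stubs of two independent samples from $\mu$ meet. We claim that $q\ge1/(72M)$.

To prove the claim, put $n=\lceil8M\rceil\le9M$ and form a random simple bipartite graph.

- One side has the vertices $1,\dots,n$. Vertex $i$ receives an independently drawn portion $\xi^i$.
- The other side has $N_u$ copies of each $u\in Y$. The $N_u$ are independent Poisson variables with means $4z_u/(a\delta)$, so the expected number of copies is $4M$.
- For each $i$ and each copy of $u$, we independently choose at most one route having $u$ as a mark. Route $\pi$ is chosen with probability $\xi^i_\pi/z_u$, which is possible by (4). If $\pi$ is chosen, the two vertices are joined by an edge labelled $\pi$.

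Each route has $\delta$ marks, so the expected number of edges at $i$ with label $\pi$ is $4\mu(\pi)$. The expected number of edges is therefore $4n$.

Now let $i\ne i'$. Consider pairs consisting of an edge at $i$ labelled $\pi$ and an edge at $i'$ labelled $\pi'$ that end in different copies. Their expected number is $16\mu(\pi)\mu(\pi')$. This follows from independence and from the Poisson identity $\mathbb E[N_u(N_u-1)]=(\mathbb EN_u)^2$.

Map vertex $i$ to the destination of $\xi^i$, and each copy of a unit to the point of its transmission. Map an edge labelled $\pi$ to the part of the curve of $\sigma(\pi)$ between these two points. The expected number of pairs of edges that have no common end vertex, but whose images meet, is at most $\binom n2\,16q\le8n^2q$.

Delete one edge from each such pair. By the Hanani–Tutte theorem, the remaining graph is planar. Since it is simple and bipartite, it has at most twice as many edges as vertices. Taking expectations,

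$$4n-8n^2q\le2(n+4M)\le3n .$$

Thus $q\ge1/(8n)\ge1/(72M)$, as claimed.

If two stubs meet, one of the two routes hits the other. By symmetry, a sample from $\mu$ hits an independent sample with probability at least $1/(144M)$. So for every distribution on portions, some route hits a sample from $\mu$ with at least this probability.

The portions form finitely many polytopes. Apply the minimax theorem to the game between routes and vertices of these polytopes. It gives a probability distribution $\nu$ on $\mathcal C$ with

$$\frac1a\sum_\pi\xi_\pi\,\nu(H(\pi))\ge\frac1{144M}\qquad\text{for every portion }\xi.\tag{5}$$

Put $\nu_a=144M\nu$, which gives (i). If (ii) failed, some portion would be supported on routes with $\nu_a(H(\pi))<1$, contrary to (5).

Finally, (5) is a system of linear inequalities in $\nu$. A violated inequality is found by sorting the routes of each destination by $\nu(H(\pi))$. Hence the ellipsoid method computes $\nu$ in polynomial time. □

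**Remark 2.** The random graph adapts the usual sampling proof of the crossing number inequality [1]. Biswal et al. [2] used a related argument to bound the congestion of flows. The step from symmetry to a fractional hitting set is the one familiar from tournament games [9]. □

## 5 A Rounding Algorithm for MEMP

### 5.1 Windows and admissible stubs

If the fractional solution has cost zero, its routes form a feasible set of cost zero. Otherwise put $\Lambda=2^h\gamma|E|$. Scale the costs so that $\sum_ec_ez_e=\Lambda/2$, and replace each $c_e$ by $\lfloor c_e\rfloor+1$. The costs are now positive integers, and all units together have weight at most $\Lambda$. It suffices to find a feasible set of expected cost $O(h\gamma^2\Lambda)$.

The algorithm maintains the structures in Table 1.

**Table 1.** Structures used by the algorithm.

| Notation | Meaning |
|---|---|
| $F$ | The transmissions bought so far. A node is *reached* if $F$ reaches it. |
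| $\mathrm{dist}(v)$ | The least cost of a path from a reached node to node $v$. |
| $\mathrm{dist}(u)$ | For a unit $u=(e,i)$, the distance of the tail of $e$, plus $i$. |
| $\ell$ | The current radius. |
| $U$ | The units still in use. |
| $Y_r$ | The set $\{u\in U:\mathrm{dist}(u)>r\}$. |
| Live routes | The routes of the fractional solution not yet discarded. |
| $W_\ell(\pi)$ | The *window* of $\pi$: those of its last $\ell$ units that come after its last reached node. |

Along a route, the distance grows by at most one from each unit to the next. The first unit after a reached node has distance one. As $F$ grows, distances can only decrease and windows can only shrink. The algorithm preserves the invariant

$$\mathrm{dist}(u)\le\ell\ \ \text{for all }u\in U,\qquad W_\ell(\pi)\subseteq U\ \ \text{for all live routes }\pi.\tag{6}$$

Initially $F=\emptyset$ and $\ell=2\Lambda$. The live routes are those of cost at most $2\Lambda$, and $U$ consists of their units. Then (6) holds and $|U|\le2\Lambda|E|$. The routes to any one destination have mean cost at most $\Lambda$, so its live routes carry flow at least $1/2$.

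A stub of a live route $\pi$ is *admissible* if its first transmission has a unit $u$ in $W_\ell(\pi)$. To *buy* the stub means to add its transmissions to $F$, together with a cheapest path from a reached node to the tail of its first transmission. Ties are broken by a fixed rule. The cost is at most $\mathrm{dist}(u)$ plus the number of units after $u$. By (6), this is at most $2\ell$.

### 5.2 Halving the radius

The algorithm runs $h$ stages, each of which halves $\ell$. A stage uses the parameters

$$\delta=\frac{\ell}{2\gamma},\qquad\theta=\frac{\delta}{200000\,\Lambda},\qquad\beta=150h .$$

By the choice of $\Lambda$, the number $\delta$ is a positive integer in every stage.

A stage first buys stubs greedily, as long as this brings a substantial weight of distant units close. It then samples stubs in order to hit the routes that still depend on distant units. Sampling is expensive. We pay for it by permanently removing a set $Q$ of units from $U$, even if the sampled stubs happen to bring them close. The stage is given in Figure 1.

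```
(1)  r = δ;
(2)  while z(Y_r) > Λ/h
(3)      if z(Y_{r+δ}) ≤ z(Y_r)/2 then r = r + δ;
(4)      else if buying some admissible stub would reduce z(Y_r)
             by at least θ·z(Y_r) then buy one such stub;
(5)      else leave the loop;
(6)  Y = Y_r;  Y⁺ = Y_{r+δ};  Z = max{z(Y), Λ/h};
(7)  Determine the set C of critical routes and their marks;
(8)  a₀ = the largest integer power of two not exceeding Z/(40Λ);
     Compute ν_a for a = 1, 1/2, ..., a₀;  ν = Σ_a ν_a;
(9)  if z(Y) ≤ Λ/h then Q = ∅;
     else Q = {u ∈ Y⁺ : the routes that rescue u have ν-weight < 1/2};
(10) Independently for each π ∈ C, buy σ(π) with probability
         min{1, β Σ_a a·ν_a(π)};
(11) ℓ = ℓ/2;  U = {u ∈ U \ Q : dist(u) ≤ ℓ};
     Discard every live route whose window is not contained in U;
```

**Fig. 1.** One stage of the rounding algorithm.

All definitions in Steps (6)–(10), including the connecting paths of the stubs, refer to the state at the end of the loop.

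A live route is *critical* if $W_{\ell/2}(\pi)$ contains a unit of $Y^+$. Let $f(\pi)$ be the last such unit. The marks of $\pi$ are the $\delta$ consecutive units ending with $f(\pi)$.

Since $\mathrm{dist}(f(\pi))>r+\delta$, these units exist, come after the last reached node, and have distance greater than $r$. They are among the last $\ell/2+\delta\le\ell$ units of $\pi$. Hence they lie in $W_\ell(\pi)$, and by (6) in $Y$. Thus $\sigma(\pi)$ is admissible, and Proposition 4 supplies the weights in Step (8).

A critical route $\pi$ *rescues* a unit $u$ if buying $\sigma(\pi)$ alone would give $\mathrm{dist}(u)\le\delta$.

Step (11) restores (6) by construction. Moreover, $z(Y_r)$ starts at no more than $\Lambda$ and never increases in the loop. Step (3) at least halves it, so this step increases $r$ at most $\lceil\log_2h\rceil=\gamma-2$ times. Therefore

$$\delta\le r\qquad\text{and}\qquad r+\delta\le\gamma\delta=\ell/2.\tag{7}$$

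The search for $r$ is a form of region growing; compare [17].

After the last stage, each destination not yet reached is connected by a cheapest path from a reached node. The output is thus always feasible.

### 5.3 Analysis

**Proposition 5.** In every run, the values $Z$ of the $h$ stages sum to at most $5\Lambda$. The stages take polynomial time, and the expected cost of their purchases is $O(h\gamma^2\Lambda)$.

**Proof.** See Appendix A. □

**Proposition 6.** Fix a destination and a stage. Let $X$ be the flow on the routes to this destination that are discarded in the stage. Conditionally on everything before Step (10),

$$\mathbb E\,e^{\beta(X-2a_0)/16}\le5 .$$

**Proof.** See Appendix B. □

**Proof of Theorem 2.** Fix a destination. By Proposition 5, the values $2a_0$ sum over the stages to at most $2\cdot5/40=1/4$. If the destination ends with no live route, the values $X$ sum to at least $1/2$. In that case $\sum(X-2a_0)\ge1/4$.

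Apply Proposition 6 stage by stage, and then Markov's inequality. The probability of this event is at most

$$5^he^{-\beta/64}=\bigl(5e^{-150/64}\bigr)^h\le2^{-h}\le1/k .$$

Every destination has a route of cost at most $\Lambda$. So the destinations without a live route are connected at expected total cost at most $\Lambda$.

The final radius is $\ell=2\Lambda/2^h\le\Lambda/(2k)$. If a destination has a live route and is not yet reached, the window of that route is nonempty. The route then has an admissible stub, so the destination is connected at cost at most $2\ell\le\Lambda/k$. These destinations cost at most $\Lambda$ in total. Proposition 5 bounds the remaining cost and the running time. □

## 6 Further Consequences

### 6.1 Network lifetime

Suppose that node $i$ has a battery of capacity $b_i>0$. A *schedule* assigns nonnegative real durations to feasible power assignments, so that no node spends more energy than its battery holds. The *lifetime* of the schedule is the sum of the durations.

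**Corollary 7.** For plane instances with finite maximum lifetime, a schedule within a factor $O(h\gamma^2)$ of the maximum can be computed in expected polynomial time.

**Proof.** The problem is a packing linear program with one row per node and one column per feasible assignment. Suppose that, for any positive prices $y_i$ on the nodes, a column of minimum price can be approximated within a factor $\rho$. Then the method of Garg and Könemann [11], as applied in [3], gives a $2\rho$-approximate schedule with polynomially many such computations. Finding the cheapest column is MEMP with powers $y_ip_{ij}$. This is again a plane instance, so Corollary 3 applies. □

### 6.2 Planar digraphs

In DST we seek a cheapest set of arcs containing a path from $s$ to each of $k$ destinations. The flow relaxation buys fractional arc capacities that support a unit flow to each destination separately.

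**Corollary 8.** The flow relaxation of DST in planar digraphs has integrality gap $O(h\gamma^2)$.

**Proof.** Regard each arc as a transmission that covers its head. Take a plane embedding, and place each transmission at an interior point of its arc. Two stubs that meet share an arc or a node. In either case they share a node, and this node is covered by both. Apply Theorem 2. □

**Corollary 9.** Let the arcs of a planar digraph have nonnegative costs and nonnegative integer delays. Let each destination $d$ have an integer deadline $T_d\le T$. One can find a tree rooted at $s$ that meets every deadline, and costs $O(h\gamma^2)$ times as much as the cheapest such tree. The expected running time is polynomial in the input size and $T$.

**Proof.** Use the nodes $(v,\tau)$ for $0\le\tau\le T$, with source $(s,0)$ and destinations $(d,T_d)$. For each arc $(v,w)$ of delay $t$ and each $\tau\le T-t$, introduce a transmission with tail $(v,\tau)$ and the cost of the arc. It covers all $(w,\tau')$ with $\tau'\ge\tau+t$.

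A tree that meets the deadlines gives a feasible set of no greater cost. Conversely, the arcs used by a feasible set contain a path within the deadline to each destination. A tree of minimum-delay paths in these arcs meets all deadlines.

Draw the system as in Corollary 8, ignoring time. Two stubs that meet contain nodes $(w,\tau)$ and $(w,\tau')$ for some $w$, say with $\tau\le\tau'$. The transmission that covers the first node also covers the second, so the crossing property holds. Compute a cheapest fractional solution by linear programming and flow decomposition. Then apply Theorem 2, with repetition as in Corollary 3. □

### 6.3 Three dimensions

**Proposition 10.** From any DST instance one can construct in polynomial time an instance of MEMP in $\mathbb R^3$ in which the power of each node is nondecreasing in distance. The two instances have the same number of destinations and the same optimum. Moreover, $P_{LP}$ is at most the optimum of the flow relaxation of the DST instance.

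**Proof.** See Appendix C. □

By [22], the gap of MEMP-IP on such instances can be $\Omega(\sqrt k)$. By [13], they admit no polynomial-time $O(\log^{2-\varepsilon}k)$-approximation for any fixed $\varepsilon>0$, unless NP has quasi-polynomial Las Vegas algorithms. Under that assumption, Corollary 3 separates the approximability of heterogeneous multicast in two and three dimensions.

## 7 Conclusions

We have shown that the continuous relaxation of MEMP-IP is within a nearly logarithmic factor of the optimum for every plane instance. The guarantee needs neither a common power law nor symmetric links. It uses only the fact that one of two crossing routes can serve the other. For this reason it also applies to planar digraphs, with or without deadlines.

The constants in the proof are large, and the algorithm is not proposed as a practical heuristic. We have not shown that the bound is tight, and we know of no superconstant lower bound on the gap for plane instances. For planar DST without deadlines, the ratio $O(\log k)$ of [10] remains slightly better than ours, although it is not measured against the relaxation. It remains open whether the factor $(\log\log k)^2$ can be removed, and whether the gap is in fact constant.

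## Appendix A

We prove Proposition 5, beginning with the bound on the sum of the values $Z$.

Consider a stage with $z(Y)>\Lambda/h$. Then $Z=z(Y)$, and the loop was left in Step (5). Hence $z(Y^+)>Z/2$, and no admissible stub reduces $z(Y_r)$ by $\theta Z$ or more. A rescued unit would leave $Y_r$, because $\delta\le r$. So the units of $Y^+$ rescued by any one critical route have weight less than $\theta Z$.

Since $a_0>Z/(80\Lambda)$, Proposition 4(i) gives

$$\nu(\mathcal C)\le\frac{144Z}{\delta}\cdot\frac2{a_0}\le\frac{23040\,\Lambda}{\delta}.$$

Each unit of $Y^+\setminus Q$ is rescued by routes of $\nu$-weight at least $1/2$. Counting the weighted rescues in two ways, we obtain

$$z(Y^+\setminus Q)\le2\,\nu(\mathcal C)\,\theta Z\le\frac{46080}{200000}\,Z<\frac Z4 .$$

It follows that $z(Q)>Z/4$.

The set $Q$ is removed from $U$, and $U$ never grows. So the sets $Q$ of different stages are disjoint and have total weight at most $\Lambda$. The stages just considered therefore contribute at most $4\Lambda$ to the sum of the values $Z$. Each other stage has $Z=\Lambda/h$. The total is at most $5\Lambda$.

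We turn to the cost. A purchase in Step (4) multiplies $z(Y_r)$ by at most $1-\theta$, and is made only while $\Lambda/h<z(Y_r)\le\Lambda$. A stage thus makes at most $1+\theta^{-1}\ln h$ such purchases, each of cost at most $2\ell$. Since $\ell/\theta=O(\gamma\Lambda)$, they cost $O(\gamma^2\Lambda)$ per stage and $O(h\gamma^2\Lambda)$ in all.

Step (8) uses $O(\gamma)$ values of $a$, because $a_0>1/(80h)$. For each of them, $a\,\nu_a(\mathcal C)\le144Z/\delta$. The conditional expected cost of Step (10) is therefore at most

$$2\ell\cdot\beta\cdot O(\gamma)\cdot\frac{144Z}{\delta}=O(h\gamma^2Z).$$

Summing over the stages gives $O(h\gamma^2\Lambda)$.

The numbers of units, routes, stubs and loop iterations are polynomial in the input size. Each test of a stub is a shortest path computation, and Step (8) is polynomial by Proposition 4. □

## Appendix B

We prove Proposition 6. Call a unit *safe* if it belongs to $U$ after Step (11). By (7) and the inclusion $Q\subseteq Y^+$, every unit that is in $U\setminus Y^+$ at Step (6) is safe. Hence a live route that is not critical survives the stage.

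**One critical route.** Let $\pi$ be critical, and suppose that $\nu_a(H(\pi))\ge1$ for some value $a$ in Step (8). We show that

$$\Pr[\pi\text{ is discarded}]\le e^{-\beta a/2}.\tag{8}$$

Let $\pi'\in H(\pi)$, and let $v$ be a node of $\sigma(\pi)$ covered by a transmission of $\sigma(\pi')$. This node comes after the first mark of $\pi$. If $\sigma(\pi')$ is bought, then $v$ is reached, and the new window of $\pi$ contains only units after $v$. These units are of two kinds.

- A unit after $f(\pi)$ lies in $U\setminus Y^+$, by the choice of $f(\pi)$. It is safe.
- Any other unit is a mark. It is at most $\delta$ units beyond $v$, so its new distance is at most $\delta$. It is safe unless it belongs to $Q$.

Thus buying $\sigma(\pi')$ keeps $\pi$ live, unless a mark after $v$ belongs to $Q$. In that exceptional case, $\pi'$ rescues the last mark of $\pi$ that belongs to $Q$. This mark does not depend on $\pi'$. By the definition of $Q$, the exceptional routes have $\nu$-weight less than $1/2$, and hence $\nu_a$-weight less than $1/2$.

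The other routes of $H(\pi)$ have $\nu_a$-weight at least $1/2$. Step (10) buys none of their stubs with probability at most $e^{-\beta a/2}$. This proves (8).

**All routes of one destination.** For a critical route $\pi$ to the fixed destination, let $a(\pi)$ be the largest value $a$ in Step (8) with $\nu_a(H(\pi))\ge1$. Put $a(\pi)=0$ if there is none.

By Proposition 4(ii), for each value $a$ in Step (8), the routes with $a(\pi)<a$ carry flow less than $a$. Consequently the routes with $a(\pi)=a$ carry flow at most $2a$. For $a=1$ this last bound is trivial.

Fix such a value $a$, and put $q=e^{-\beta a/2}$. Suppose first that $q\le1/4$. By (8), the expected discarded flow on routes with $a(\pi)\ge a$ is at most

$$\sum_{j\ge0}2^{j+1}a\,q^{2^j}\le2aq\sum_{j\ge0}(2q)^j\le4aq .$$

If $X>2a$, this part of the discarded flow exceeds $a$. Markov's inequality gives

$$\Pr[X>2a]\le4e^{-\beta a/2}.\tag{9}$$

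If $q>1/4$, then (9) holds trivially.

Now let $y\ge0$. If $2a_0+y\ge2$, the event $X>2a_0+y$ is impossible. Otherwise choose the largest value $a$ in Step (8) with $2a\le2a_0+y$. Then $4a>y$. In both cases we obtain

$$\Pr[X-2a_0>y]\le4e^{-\beta y/8}.$$

Finally,

$$\mathbb E\,e^{\beta(X-2a_0)/16}\le1+\int_0^\infty\frac\beta{16}\,e^{\beta y/16}\cdot4e^{-\beta y/8}\,dy=5 .\qquad\square$$

## Appendix C

We prove Proposition 10. Let the digraph have vertices $1,\dots,n$, with no loops or parallel arcs, and arc costs $c_{vw}$.

Represent vertex $v$ by a *wire*. It consists of the point $(4v,4v,1)$ and the points $(i,4v,0)$ and $(4v,i,2)$ for the integers $4\le i\le4n$. Every node has power zero up to distance one. For each arc $(v,w)$, the node $(4w,4v,0)$ has power $c_{vw}$ for distances in $(1,2]$. All other powers are infinite. The source and destinations are the points $(4v,4v,1)$ of the corresponding vertices.

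Each wire is strongly connected at power zero, and different wires are at distance at least two. The only node outside its own wire that $(4w,4v,0)$ can cover is $(4w,4v,2)$, which lies on the wire of $w$. Hence the links between wires correspond exactly to the arcs, with the same costs and with distinct transmitting nodes. The two optima are therefore equal.

Take an optimal solution of the flow relaxation, with capacities $y_{vw}\le1$ and with flows decomposed into simple paths. Follow each path through the wires by a simple path. At node $(4w,4v,0)$, assign capacity $y_{vw}$ to the link to $(4w,4v,2)$ and capacity $1-y_{vw}$ to a link of length one. At every other node, assign capacity one to a link of length one. Constraints (1)–(3) hold, and the cost is $\sum c_{vw}y_{vw}$. □
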